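# On the Optimal Membership Inference Bounds for GAN-generated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Sekar and Fanti bounded the true positive rate of membership inference against a GAN trained on $m$ samples by $t+O(m^{-1/4})$, where $t$ is the false positive rate. We determine how far this bound can be improved under their assumptions. When the discriminator has $p\ge\log_2 m$ parameters, the worst-case ROC curve is
$$t+\Theta\Big(\sqrt{\kappa}\,\big(t^3\log(1/t)/m\big)^{1/4}\Big),$$
where $\kappa$ is the product of model constants that appears in their bound. This holds up to absolute constants at every $t\le 1/2$ for which the expression inside $\Theta$ is at most $t$. Thus their bound on the area under the curve (AUC) is optimal, while their ROC bound is polynomially loose at low false positive rates. For general $p$, the optimal exponent of $m$ in the AUC is $-\frac14-\frac1{4(p+1)}$. The lower bound is attained by a well-specified model and an attack that sees only $O(m)$ generated samples. Finally, we remove the assumption on training and show that a constant advantage first becomes possible at order $m^{2+2/p}$ generated samples.

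## 1 Introduction

Generative adversarial networks (GANs) are often used to publish synthetic versions of sensitive datasets. A basic concern is *membership inference*, in which an attacker uses the generated samples to decide whether a given record was used for training.

Lin, Sekar and Fanti (2021) argued that GANs resist such attacks without any privacy mechanism. They assume that the discriminators form a Lipschitz family with $p$ parameters, that this family spans the log density ratios of the generators, and that the trained generator follows a Gibbs distribution. They conclude that an attack with false positive rate $t$ has true positive rate at most $t+O(m^{-1/4})$.

This leaves three questions. The exponent $1/4$ arises from applying Pinsker's inequality to an $m^{-1/2}$ generalization bound, so is it an artifact of the proof? The bound says little when $t\ll m^{-1/4}$, so what happens at the low false positive rates where attacks are now evaluated (Carlini et al., 2022)? And can the Gibbs assumption be relaxed, as Lin et al. ask? We give matching upper and lower bounds for each question.

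- **The rate.** The worst-case AUC is $\frac12+\Theta(m^{-1/4-1/(4p+4)})$. The exponent $1/4$ can therefore be improved for each fixed $p$. Once $p\ge\log_2 m$, however, the earlier bound is attained up to an absolute constant, including its dependence on $p$ and on the Lipschitz constant.
- **The ROC curve.** For $p\ge\log_2m$, the worst-case gain over guessing is proportional to $t^{3/4}\log^{1/4}(1/t)$. For every $p$, with the model constants fixed, the ratio of true to false positive rate tends to one whenever $t\gg(\log m)/m$. Our upper bound covers white-box attacks, all priors and all data distributions. It has no approximation or optimization error terms.
- **Arbitrary training.** Without the Gibbs assumption, the worst-case advantage from $n\gtrsim m$ generated samples is of order $n^{p/(4p+4)}/\sqrt m$, until it reaches a constant. The generators that attain this rate generalize well, so generalization cannot replace the Gibbs assumption.

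Section 2 reviews earlier work. Section 3 treats Gibbs training, and Section 4 treats arbitrary training. Section 5 discusses limitations.

## 2 Background and Related Work

**GANs.** A GAN has a class $\mathcal G=\{g_\alpha\}$ of generated distributions on a space $X$ and a class $\mathcal F$ of real-valued discriminators. Its error relative to the data distribution $\mu$ is
$$d_{\mathcal F}(\mu,g)=\sup_{f\in\mathcal F}\,(\mathbb E_\mu f-\mathbb E_gf).$$
The variation norm $\|h\|_{\mathcal F,1}$ is the infimum of $\sum_{i\ge1}|w_i|$ over finite representations $h=w_0+\sum_i w_if_i$ with $f_i\in\mathcal F$. Zhang et al. (2018) used this norm to pass from $d_{\mathcal F}$ to the Kullback–Leibler (KL) divergence.

**The bound of Lin et al.** Their Theorem 2 bounds the total variation distance between $g_\alpha$ and $\mu$ in this way. Our analysis differs from theirs in two respects.

(1) Their Proposition 2 identifies the law of a training record, given $\alpha$, with $g_\alpha$. The calculation omits the data-dependent normalizer of the Gibbs distribution, and the identity fails in general. For example, it fails when $\mathcal G$ consists of one distribution other than $\mu$. We work with actual training records throughout.

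(2) Their tightness example is a pair of distributions at a prescribed total variation distance. It does not show that a trained model can leak at rate $m^{-1/4}$.

**Privacy of Gibbs distributions.** Sablayrolles et al. (2019) derived the optimal attack on Gibbs training. With bounded log likelihoods, a posterior sample is differentially private, but the privacy parameter does not decay with $m$ (Wang et al., 2015). Zhu and Bu (2024) computed the information about one record when the inverse temperature per record is of order $1/m$.

The strongest ROC bound that we can extract from earlier work comes from Aminian et al. (2021). Their identity for the generalization error bounds the mutual information between $\alpha$ and the dataset by $O(\sqrt m)$ in our setting. This gives a true positive rate of $t+O(t^{1/2}m^{-1/4}+m^{-1/2})$. We improve the powers of both $t$ and $m$ in the middle term and show that the new powers are optimal.

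**Membership inference attacks.** Tracing attacks on released means (Sankararaman et al., 2009; Dwork et al., 2015b) and on selected coordinates (Bafna and Ullman, 2017) are the closest antecedents of our example. Aubinais et al. (2023) proved $m^{-1/2}$ rates, with distribution-dependent constants, for empirical means and discrete data.

The effect of the number of released samples has been studied for noisy linear generators (Pierquin et al., 2025, 2026) and for noisy gradient descent (Min and Shen, 2026). The latter work finds a release capacity of order $m^2$ for specified neighboring datasets in regular parametric models. Our Section 4 concerns random datasets and allows every training algorithm.

## 3 Bounds on the ROC Curve under Gibbs Training

Let $g_\alpha$ have a positive density $\rho_\alpha(x)$, jointly measurable in $\alpha$ and $x$. We use the assumptions of Lin et al.

- **(A1)** For all $\alpha,\alpha'$, $\ \|\ln(\rho_\alpha/\rho_{\alpha'})\|_{\mathcal F,1}\le\Gamma$.
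- **(A2)** If $f\in\mathcal F$, then $-f\in\mathcal F$.
- **(A3)** $\mathcal F=\{f_\theta:\theta\in\Theta\subseteq[-1,1]^p\}$, and $\|f_\theta-f_{\theta'}\|_\infty\le L\|\theta-\theta'\|_2$.

Comparing $f$ with $-f$ gives $\|f\|_\infty\le L\sqrt p$, so their boundedness assumption holds automatically. Their membership bound uses the constant $\Xi=\sup_\alpha\|\ln(\rho_\mu/\rho_\alpha)\|_{\mathcal F,1}$. One can always take $\Gamma=2\Xi$, and $\Xi\le\Gamma$ when $\mu\in\mathcal G$.

The dataset $D=(x_1,\dots,x_m)$ is drawn i.i.d. from $\mu$. *Gibbs training* with prior $\pi$ and inverse temperature $\beta$ draws $\alpha$ from
$$\mathbb P(d\alpha\mid D)\ \propto\ \pi(d\alpha)\prod_{i=1}^m\rho_\alpha(x_i)^\beta .\tag{1}$$
Lin et al. take $\beta=1$ and a flat prior. A *model* is a tuple $(X,\mathcal F,\mathcal G,\pi,\mu)$ satisfying (A1)–(A3).

An attack flags a record $x$ with probability $\phi(\alpha,x)$. Its true and false positive rates are
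$$\mathrm{TP}=\mathbb E\,\frac1m\sum_{i=1}^m\phi(\alpha,x_i),\qquad \mathrm{FP}=\mathbb E\int\phi(\alpha,x)\,\mu(dx),$$
and its *advantage* is $\mathrm{TP}-\mathrm{FP}$. Attacks that see only samples from $g_\alpha$ are a special case.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We assume $\beta\ge1$ and $\Gamma L\ge1$, and define
$$\kappa=\beta\Gamma Lp,\qquad \gamma=\frac p{2p+2},\qquad \varepsilon(t,\lambda)=\kappa^\gamma\Big(\frac{\lambda}{mt}\Big)^{\frac14+\frac1{4(p+1)}}.$$

**Theorem 1 (Achievability).** *Let $0<t\le1/2$ and $\lambda=\log_2(1/t)$, and suppose $\varepsilon(t,\lambda)\le1$. In every model, every attack with $\mathrm{FP}\le t$ satisfies*
$$\mathrm{TP}\le t\,\big(1+C\varepsilon(t,\lambda)\big).$$

**Theorem 2 (Converse).** *There is an absolute constant $C_0\ge8$ with the following property. Let $0<t\le1/2$ and $\lambda=\min\{p,\log_2(1/t)\}$, and suppose $\varepsilon(t,\lambda)\le1$. Then there is a model in which:*

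1. *$\mathcal G$ is finite, $\pi$ is uniform, $\mu\in\mathcal G$, and $\mathbb E\,d_{\mathcal F}(\mu,g_\alpha)\le CpL/(\beta\sqrt m)$;*
2. *for every $n\ge C_0\beta^2m$, an attack that sees only $n$ generated samples has $\mathrm{FP}=t$ and*
$$\mathrm{TP}\ge t\,\big(1+c\,\varepsilon(t,\lambda)\big).$$

The two theorems match up to absolute constants whenever $t\ge2^{-p}$. To derive their consequences, write $\varepsilon=\varepsilon(t,\lambda)$ and put $d_*=(\kappa^2mt/\lambda)^\gamma$. Direct substitution gives
$$\varepsilon=\sqrt{\frac{d_*\lambda}{mt}}=\kappa\,d_*^{-1/2-1/p}.\tag{2}$$
Since $\kappa\ge p$ and $\lambda\ge1$, the condition $\varepsilon\le1$ implies
$$p\le\kappa^{2p/(p+2)}\le d_*\le mt.\tag{3}$$

**Corollary 1 (The ROC curve).** *Suppose $p\ge\log_2m$, $0<t\le1/2$ and $\varepsilon(t,\log_2(1/t))\le1$. Over all models and all attacks with $\mathrm{FP}=t$,*
$$\sup\ \mathrm{TP}=t+\Theta\bigg(\sqrt\kappa\,\Big(\frac{t^3\log_2(1/t)}m\Big)^{1/4}\bigg).$$

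*Proof.* By (3), $t\ge1/m\ge2^{-p}$, so the two theorems use the same $\lambda$. The ratio of $\sqrt\kappa\,(\lambda/mt)^{1/4}$ to $\varepsilon$ is $d_*^{1/(2p)}$, which lies in $[1,\sqrt2]$. ∎

**Corollary 2 (The AUC).** *For every $p\ge1$, if $\varepsilon(1/2,1)\le1$, then over all models and attacks,*
$$\sup\ \mathrm{AUC}=\frac12+\Theta\Big(\kappa^{\gamma}\,m^{-\frac14-\frac1{4(p+1)}}\Big).$$

*Proof.* Any attack can be mixed with a constant attack, of weight at most $1/2$, to obtain $\mathrm{FP}=1/2$. Theorem 1 therefore bounds every advantage, and hence $\mathrm{AUC}-1/2$, by $C\varepsilon(1/2,1)$. Conversely, take the attack of Theorem 2 at $t=1/2$ and mix it with constant attacks. The resulting ROC curve has area $\frac12+\frac12(\mathrm{TP}-\frac12)$. ∎

**Discussion.** At $\beta=1$ and a fixed confidence level, the bound of Lin et al. is of order $\sqrt{\Xi Lp}\,m^{-1/4}$ when approximation and optimization errors are negligible. Corollary 2 attains this order for $p\ge\log_2m$. The leakage is not caused by a poor fit. The example has no approximation error, and its expected error in $d_{\mathcal F}$ is within the $pL/\sqrt m$ term of their generalization bound.

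At false positive rate $t$, the relative gain $\mathrm{TP}/\mathrm{FP}-1$ is, up to a logarithm, the advantage against a model trained on $mt$ records. A bound through total variation or mutual information alone allows all the leakage to concentrate on a few records. Theorem 1 shows that Gibbs training does not permit this.

### 3.1 Proof of Theorem 1

We first bound the ROC curve in terms of a partition of $\mathcal G$ into cells of similar generators. We then construct the partition.

For a bounded function $v$ and a probability measure $\nu$, define
$$\|v\|_\nu=\inf\Big\{\sigma\ge0:\ \mathbb E_\nu e^{u(v-\mathbb E_\nu v)}\le e^{u^2\sigma^2/2}\ \text{ for all }u\in\mathbb R\Big\}.$$
This is a seminorm, by Hölder's inequality, and it vanishes on constants. We use two standard facts: $\|v\|_\nu\le\|v\|_\infty$, and $\mathbb E_\nu e^{v^2/s^2}\le2$ implies $\|v\|_\nu\le Cs$ (Vershynin, 2018, Chapter 2).

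**Proposition 1.** *Consider any generator class with uniformly bounded log density ratios. Suppose its parameters can be partitioned into $N$ measurable cells such that $\|\ln(\rho_\alpha/\rho_{\alpha'})\|_\mu\le\sigma$ within each cell, where $\sigma>0$. Under (1), for every prior, every attack with $\mathrm{FP}\le t\in(0,1)$ satisfies*
$$\sqrt{\mathrm{TP}}\le\sqrt t\;e^{\beta\sigma\sqrt{\ln(1/t)}}+\sqrt{\frac{\ln N}m}.\tag{4}$$
*If moreover $\int\phi(\alpha,x)\mu(dx)\le t$ for every $\alpha$, then with probability at least $1-\xi$, inequality (4) holds with $\frac1m\sum_i\phi(\alpha,x_i)$ in place of $\mathrm{TP}$ and $N/\xi$ in place of $N$.*

Training within one cell is stable, and the choice of cell has a short description. Stability and description length were also combined by Dwork et al. (2015a). Our Hölder step parallels the reconstruction bounds of Balle et al. (2022), and our record-by-record conditioning parallels Steinke et al. (2023).

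*Proof.* Put
$$r=\frac{\sqrt{\ln(1/t)}}{\beta\sigma},\qquad \bar t=t^{1-1/r}e^{r\beta^2\sigma^2}=t\,e^{2\beta\sigma\sqrt{\ln(1/t)}}.$$
If $r\le1$, then $\bar t\ge1$ and there is nothing to prove. Assume $r>1$.

For each cell $B$ with $\pi(B)>0$, let $\mathbb P_B$ be the joint law of $(D,\alpha)$ when the prior is restricted to $B$. Restriction can only decrease the normalizer in (1). Hence, as measures,
$$\mathbb P\le\sum_B\mathbb P_B.\tag{5}$$

The density of $\mathbb P_B$ with respect to $\mu^m\otimes\pi|_B$ is
$$\Big(\int_B\prod_{l=1}^m\big(\rho_{\alpha'}(x_l)/\rho_\alpha(x_l)\big)^\beta\,\pi(d\alpha')\Big)^{-1}.$$
Fix $\alpha$ and all records except $x_i$. Let $v_{\alpha'}$ be $\ln(\rho_\alpha/\rho_{\alpha'})$ minus its $\mu$-mean. Absorb all factors that do not involve $x_i$ into a probability measure $\pi'$ on $B$. The conditional $\mu$-density of $x_i$ is then $w/\mathbb E_\mu w$, where
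$$w(x)=\Big(\int e^{-\beta v_{\alpha'}(x)}\,\pi'(d\alpha')\Big)^{-1}.$$
Two applications of Jensen's inequality give
$$w(x)\le\int e^{\beta v_{\alpha'}(x)}\,\pi'(d\alpha'),\qquad \mathbb E_\mu w\ge\frac1{\mathbb E_\mu(1/w)}\ge e^{-\beta^2\sigma^2/2}.$$
Let $s(\alpha)=\int\phi(\alpha,x)\mu(dx)$. Since $0\le\phi\le1$, Hölder's inequality gives
$$\mathbb E_\mu\big[\phi(\alpha,\cdot)\,e^{\beta v_{\alpha'}}\big]\le s(\alpha)^{1-1/r}e^{r\beta^2\sigma^2/2}.$$
Combining these bounds,
$$\mathbb E_B\big[\phi(\alpha,x_i)\mid\alpha,(x_l)_{l\ne i}\big]\le\bar s(\alpha):=s(\alpha)^{1-1/r}e^{r\beta^2\sigma^2}.$$

The same bound therefore holds given only $\alpha,x_1,\dots,x_{i-1}$. For $u\ge0$ we have $e^{u\phi}\le1+(e^u-1)\phi$. Conditioning on one record at a time, and then summing over cells by (5), we obtain
$$\mathbb E\exp\Big(u\sum_i\phi(\alpha,x_i)-m(e^u-1)\bar s(\alpha)\Big)\le N.\tag{6}$$
Concavity gives $\mathbb E\bar s(\alpha)\le\bar t$. Jensen's inequality applied to (6) then yields
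$$u\,\mathrm{TP}-(e^u-1)\bar t\le\frac{\ln N}m.$$
For $y>\bar t$ and $u=\ln(y/\bar t)$, the inequality $\ln z\ge2(1-z^{-1/2})$ gives
$$uy-(e^u-1)\bar t\ge\big(\sqrt y-\sqrt{\bar t}\big)^2.$$
If $\mathrm{TP}>\bar t$, taking $y=\mathrm{TP}$ proves (4). Otherwise (4) is immediate.

For the last claim, $\bar s(\alpha)\le\bar t$ for every $\alpha$. Apply Markov's inequality to (6) with $\sqrt y=\sqrt{\bar t}+\sqrt{\ln(N/\xi)/m}$. ∎

The partition comes from the following lemma. Its exponent is the classical one for convex hulls (Ball and Pajor, 1990; Carl, 1997). We need it for a subgaussian seminorm and with explicit dependence on $p$. Fix a reference generator $g_0\in\mathcal G$ with density $\rho_0$.

**Lemma 1.** *Assume (A1)–(A3). For every real $H\ge p$, there is a set $\mathcal N$ of at most $e^{CH}$ bounded functions with the following property. For every $\alpha$ and every probability measure $\nu$, some $\bar h\in\mathcal N$ satisfies*
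$$\|\ln(\rho_\alpha/\rho_0)-\bar h\|_\nu\le C\,\Gamma Lp\,H^{-1/2-1/p}.$$

(Proof in Appendix A.)

Take $\nu=\mu$ and $H=d_*\lambda$, which is at least $p$ by (3). Assign each $\alpha$ to the first element of $\mathcal N$ that satisfies the lemma. This gives a partition with $\ln N\le CH$ and $\sigma=C\Gamma Lp\,H^{-1/2-1/p}$. By (2),
$$\beta\sigma\sqrt{\ln(1/t)}\le C\varepsilon,\qquad \frac{\ln N}m\le C\varepsilon^2t.$$
Proposition 1 gives $\sqrt{\mathrm{TP}}\le\sqrt t\,(e^{C\varepsilon}+C\varepsilon)$. Since $\varepsilon\le1$, the theorem follows. ∎

### 3.2 Proof of Theorem 2

The sample space is divided into groups, and a generator slightly favors at most one point in each group. Training is more likely to favor a point that occurs in the data, and the attacker finds the favored points by counting. We construct the generators, then the discriminators, and then analyze the attack.

**The generators.** Set
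$$k=\lfloor2^\lambda\rfloor,\qquad d=p\lceil d_*/p\rceil,\qquad a=\frac{c_1\varepsilon}\beta,\qquad Z=1+\frac{e^a-1}k,$$
where $c_1\le1/24$ is an absolute constant chosen below. Then
$$2\le k\le\min\{2^p,1/t\},\qquad \ln k\ge\lambda/3,\qquad d_*\le d\le2d_*.$$

Let $X$ consist of the points $(b,j)\in[d]\times[k]$, each of $\mu$-mass $t/d$. We call $b$ the *group* of $(b,j)$. If $kt<1$, add one point $*$ with the remaining mass. For $\alpha\in\{0,1,\dots,k\}^d$, define $g_\alpha(*)=\mu(*)$ and
$$g_\alpha(b,j)=\frac td\times\begin{cases}1,&\alpha_b=0,\\ e^{a\mathbf 1[j=\alpha_b]}/Z,&\alpha_b\ne0.\end{cases}$$
Every group has mass $kt/d$ under every generator, and $g_0=\mu$. Let $\pi$ be uniform.

**The discriminators.** We need a small set of bounded functions that represents all log density ratios with small coefficients.

**Lemma 2.** *Partition $M$ coordinates into $p$ parts, and let $v^{(l)}$ denote the restriction of $v\in\mathbb R^M$ to part $l$. There is a set $\mathcal S=-\mathcal S\subseteq\{\pm1\}^M$ with $|\mathcal S|\le C^pM$ whose convex hull contains every $v$ with $\max_l\|v^{(l)}\|_2\le1/2$.*

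(Proof in Appendix B.)

Apply the lemma to $[d]\times[k]$, with $d/p$ groups in each part, and extend the sign vectors by zero at $*$. Since $dk\le2^{p+1}d_*$, we have $|\mathcal S|\le K:=C^pd_*$. Define
$$A=\tfrac15L\sqrt p\,K^{-1/p},\qquad \mathcal F=\{A\zeta:\zeta\in\mathcal S\}.$$
Assumption (A2) is clear.

For (A3), take a maximal subset of $[-1,1]^p$ with pairwise distances at least $2A/L$. Balls of that radius around its points cover the cube, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. The subset therefore has at least $(5/\sqrt{2\pi e})^pK\ge K$ points. Index $\mathcal F$ by distinct points of this subset. Any two discriminators differ by at most $2A$, so (A3) holds.

For (A1), let $v_\alpha=\ln(g_\alpha/\mu)$. Since $0\le\ln Z\le2a/k$, the restriction of $v_\alpha$ to a group has Euclidean norm at most $3a$. Its restriction to a part thus has norm at most $3a\sqrt{d/p}$. Lemma 2 and (2) give
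$$\|v_\alpha-v_{\alpha'}\|_{\mathcal F,1}\le\frac{12a\sqrt{d/p}}A\le\frac{Ca\,d_*^{1/2+1/p}}{Lp}=\frac{Ca\kappa}{\varepsilon Lp}=Cc_1\Gamma.$$
Here $C$ does not depend on $c_1$. We fix $c_1$ so that $Cc_1\le1$.

**The generalization error.** For $f\in\mathcal F$,
$$\mathbb E_{g_\alpha}f-\mathbb E_\mu f=\frac{t(e^a-1)}{dZ}\sum_{b:\,\alpha_b\ne0}\Big(f(b,\alpha_b)-\frac1k\sum_{j=1}^kf(b,j)\Big).$$
The law of the trained $\alpha$ is invariant under separate permutations of $[k]$ in each group. Given the set $\{b:\alpha_b\ne0\}$, the nonzero coordinates are therefore independent and uniform on $[k]$. The right side is then a sum of at most $d$ independent centered terms, each bounded by $4Ata/d$. The maximal inequality for subgaussian variables gives
$$\mathbb E\,d_{\mathcal F}(\mu,g_\alpha)\le C\,A\sqrt{\ln K}\cdot\frac{ta}{\sqrt d}.$$
With $z=(\ln K)/p$, we have $A\sqrt{\ln K}=\frac15Lp\sqrt z\,e^{-z}\le Lp$. By (2),
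$$\frac{ta}{\sqrt d}\le\frac1\beta\sqrt{\frac{t\lambda}m}\le\frac1{\beta\sqrt m}.$$
This proves part 1.

**The attack.** For each group $b$, let $\hat\alpha_b\in[k]$ index its most frequent point among the generated samples, with ties broken uniformly. The attack flags exactly the points $(b,\hat\alpha_b)$. These are $d$ points of mass $t/d$, so $\mathrm{FP}=t$.

The law of $\hat\alpha_b$ given $(D,\alpha)$ depends only on $\alpha_b$. Write $T_{ij}=\mathbb P(\hat\alpha_b=j\mid\alpha_b=i)$. By symmetry, $T_{0j}=1/k$.

Suppose $\alpha_b=i\ge1$ and $j\ne i$, and put $q=g_\alpha(b,i)$ and $q'=g_\alpha(b,j)$. By the Chernoff bound, the probability that $(b,j)$ is generated at least as often as $(b,i)$ is at most
$$\big(1-(\sqrt q-\sqrt{q'})^2\big)^n\le\exp\Big(-\frac{nta^2}{8d}\Big)\le\exp\Big(-\frac{nc_1^2\lambda}{16\beta^2m}\Big).$$
With $C_0=48/c_1^2$, this is at most $e^{-3\lambda}\le1/(4k)$. A union bound gives, for every $j\in[k]$,
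$$T_{jj}\ge\tfrac34,\qquad T_{ij}\le\tfrac12\quad\text{for all } i\in\{0,\dots,k\}\setminus\{j\}.\tag{7}$$

**The true positive rate.** By exchangeability, $\mathrm{TP}$ is the probability that $x_1$ is flagged. Fix a group $b$. Let $m_j$ count the occurrences of $(b,j)$ among $x_2,\dots,x_m$, and let $m_+=\sum_jm_j$. Put
$$\tau=e^{\beta a}-1\in[c_1\varepsilon,\,2c_1\varepsilon],\qquad \tilde Z=1+\tau/k,$$
and define
$$W_i=(1+\tau)^{m_i}\tilde Z^{-m_+}\quad(i\in[k]),\qquad W_0=Z^{\beta(m_++1)}\tilde Z^{-m_+},\qquad w_i=\frac{W_i}{\sum_{l=0}^kW_l}.$$

The distribution (1) factorizes over groups. If $x_1=(b,j)$, then
$$\mathbb P(\alpha_b=i\mid D)=\frac{w_i\,(1+\tau\mathbf 1[i=j])}{1+\tau w_j}.$$
Let $r_j=\sum_{i=0}^kw_iT_{ij}$. Then $\sum_{j=1}^kr_j=1$, and (7) gives $T_{jj}-r_j\ge(1-w_j)/4$. Given $D$, the record $x_1=(b,j)$ is thus flagged with probability
$$\frac{r_j+\tau w_jT_{jj}}{1+\tau w_j}=r_j+\frac{\tau w_j(T_{jj}-r_j)}{1+\tau w_j}\ge r_j+\frac\tau8\,w_j(1-w_j).$$
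The weights $w_i$ are independent of $x_1$ and have the same law in every group. Summing over the values of $x_1$ gives
$$\mathrm{TP}\ge t\Big(1+\frac\tau8\,\mathbb E\sum_{j=1}^kw_j(1-w_j)\Big).$$
It remains to show that the other records do not already determine $\alpha_b$.

**Lemma 3.** $\ \mathbb E\sum_{j=1}^kw_j(1-w_j)\ge1/225$.

(Proof in Appendix C.)

Hence $\mathrm{TP}\ge t(1+c_1\varepsilon/1800)$, which proves part 2. ∎

## 4 Bounds under Arbitrary Training

We now replace (1) by an arbitrary randomized map from $D$ to $\alpha$. The attacker sees a sequence $Y$ of $n$ independent samples from $g_\alpha$. Define
$$\omega_n=\frac{(\Gamma Lp\sqrt n)^\gamma}{\sqrt m}.$$

**Theorem 3.** *Under (A1)–(A3), for every $\mu$ and every training algorithm, every attack based on $n$ generated samples has advantage at most $C\omega_n$.*

*Conversely, suppose $n\ge C_0m$ and $\omega_n\le1$. Then some model, training algorithm and attack achieve advantage at least $c\,\omega_n$, with $\mu\in\mathcal G$ and $\mathbb E\,d_{\mathcal F}(\mu,g_\alpha)\le CpL/\sqrt m$.*

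**Discussion.** We have $\omega_n=1$ at
$$n=\frac{m^{2+2/p}}{(\Gamma Lp)^2}.$$
Well below this release size, the architecture alone makes the advantage small. At this size, provided it exceeds $C_0m$, a model that generalizes well can give the attacker a constant advantage. So (A1)–(A3) and generalization imply no vanishing bound for an attacker with unlimited samples.

Comparing with Corollary 2 shows what the Gibbs assumption contributes. In worst-case advantage, publishing a Gibbs-trained generator is equivalent to publishing order $\beta^2m$ samples from an arbitrarily trained one.

### 4.1 Proof of Theorem 3

We bound the information in $Y$ by the covering argument of Yang and Barron (1999). We then divide it among the records, as in Bu et al. (2020).

Apply Lemma 1 with
$$H=2\big((\Gamma Lp)^2n\big)^\gamma\ge2p^{p/(p+1)}\ge p.$$
For $\bar h\in\mathcal N$, let $Q_{\bar h}$ have density proportional to $e^{\bar h}\rho_0$. Given $\alpha$, choose $\bar h$ from the lemma with $\nu=g_\alpha$, and put $v=\bar h-\ln(\rho_\alpha/\rho_0)$. Then
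$$d_{\mathrm{KL}}(g_\alpha,Q_{\bar h})=\ln\mathbb E_{g_\alpha}e^{v-\mathbb E_{g_\alpha}v}\le\tfrac12\|v\|_{g_\alpha}^2\le C(\Gamma Lp)^2H^{-1-2/p}\le\frac{CH}n.$$
Let $Q$ be the uniform mixture of the product measures $Q_{\bar h}^n$. By data processing, the mutual information satisfies
$$I(D;Y)\le I(\alpha;Y)\le\sup_\alpha d_{\mathrm{KL}}(g_\alpha^n,Q)\le\ln|\mathcal N|+CH\le CH.$$
The records are independent, so $\sum_iI(x_i;Y)\le I(D;Y)$. Pinsker's inequality and concavity give
$$\mathrm{TP}-\mathrm{FP}\le\frac1m\sum_{i=1}^m\sqrt{I(x_i;Y)/2}\le C\sqrt{H/m}\le C\omega_n.$$

For the converse, use Theorem 2 with $t=1/2$ and $\beta=\sqrt{n/(C_0m)}$. Then $\varepsilon(1/2,1)^2=2(2C_0)^{-\gamma}\omega_n^2$. Since $C_0\ge8$ and $\frac14\le\gamma<\frac12$, we have $c\,\omega_n\le\varepsilon(1/2,1)\le\omega_n\le1$. Both claims follow. ∎

## 5 Discussion

The $m^{-1/4}$ rate of Lin et al. reflects real leakage. Under their assumptions it can be improved by a factor of order $m^{1/(4p+4)}$ and no more, and this factor is bounded once $p\ge\log_2m$. The larger improvement is at low false positive rates, where the gain over guessing decays like $t^{3/4}$ up to a logarithm.

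**Limitations and future work.**

(1) For $t<2^{-p}$, our upper and lower bounds differ by a factor of at most $C(\log_2(1/t)/p)^{3/8}$. We also do not determine the curve where $\varepsilon(t,\lambda)>1$.

(2) The lower bounds are worst-case statements. The example depends on $m$ and $t$, and its discriminators come from a probabilistic construction. A particular architecture, or a bound on $\|f\|_\infty$ much smaller than $L\sqrt p$, may give better guarantees.

(3) Our attacker targets a random record and does not know the other records. The results do not imply differential privacy.

## Appendix

### A Proof of Lemma 1

We apply Maurey's sampling argument (Pisier, 1981) at each scale of the parameter cube.

**Decomposition.** By (A1) and (A2), $\ln(\rho_\alpha/\rho_0)$ differs by a constant from some $h\in2\Gamma\operatorname{conv}\mathcal F$.

For each $\ell\ge0$, partition $[-1,1]^p$ into $2^{p\ell}$ dyadic cubes, and choose a point of $\Theta$ in each cube that meets $\Theta$. Telescoping along the cubes that contain $\theta$ writes $f_\theta$ as a uniformly convergent series. Its term at level $\ell$ is determined by the level-$\ell$ cube and has sup norm at most $4L\sqrt p\,2^{-\ell}$. At level zero this uses $\|f\|_\infty\le L\sqrt p$. Consequently,
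$$h=\sum_{\ell\ge0}h_\ell,\qquad h_\ell\in\operatorname{conv}\mathcal A_\ell,$$
where $\mathcal A_\ell$ is a fixed set of at most $2^{p\ell}$ functions bounded by $R2^{-\ell}$, and $R=8\Gamma L\sqrt p$.

**One scale.** Let $\bar h_\ell$ be the average of $k\ge1$ independent elements of $\mathcal A_\ell$, drawn with the convex weights that define $h_\ell$. Integrating Hoeffding's tail bound gives, for each $x$,
$$\mathbb E\exp\Big(\frac{k\,(h_\ell(x)-\bar h_\ell(x))^2}{6R^24^{-\ell}}\Big)\le2.$$
Integrating over $x\sim\nu$ shows that some realization satisfies
$$\|h_\ell-\bar h_\ell\|_\nu\le\frac{CR2^{-\ell}}{\sqrt{k+1}}.\tag{8}$$
For $k=0$ we take $\bar h_\ell=0$, and (8) still holds.

The number of possible averages is at most $\binom{|\mathcal A_\ell|+k}{k}$. We bound its logarithm by $\ln\binom{y+z}{y}\le y\ln(e(1+z/y))$, with $y$ equal to either $k$ or $|\mathcal A_\ell|$. The right side increases in both $y$ and $z$.

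**All scales.** Let $s=H/p\ge1$ and $\ell_0=\lfloor(\log_2s)/p\rfloor$, and put $\eta=R2^{-\ell_0}s^{-1/2}$.

- For $\ell=\ell_0-j$ with $0\le j\le\ell_0$, take $k=\lceil16^js\rceil$. The error in (8) is at most $C\eta2^{-j}$. Since $|\mathcal A_\ell|\le s2^{-j}$, the logarithm of the number of averages is at most $Cs(j+1)2^{-j}$.
- For $\ell=\ell_0+j$ with $j\ge1$, take $k=\lfloor2^{-j}s\rfloor$. The error is at most $C\eta2^{-j/2}$. Since $|\mathcal A_\ell|\le s2^{pj}$, the logarithm of the number of averages is at most $Cps\,j2^{-j}$.

Only finitely many levels have $k>0$. Let $\mathcal N$ be the set of all possible sums $\sum_\ell\bar h_\ell$. It depends on neither $\alpha$ nor $\nu$, and $\ln|\mathcal N|\le Cps=CH$. Since $2^{-\ell_0}\le2s^{-1/p}$ and $p^{1/p}\le2$, the total error is at most
$$C\eta\le C\Gamma L\sqrt p\,(H/p)^{-1/2-1/p}\le C\Gamma Lp\,H^{-1/2-1/p}.\qquad∎$$

### B Proof of Lemma 2

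Inclusions of this kind are known for random sign polytopes (Litvak et al., 2005). We give a short proof using the splitting argument of Montgomery-Smith (1990) and the $\epsilon$-net theorem, which Naszódi (2019) used for a similar purpose.

The $\epsilon$-net theorem (Blumer et al., 1989) states the following. Take a probability measure on a finite set, a family of subsets of VC dimension at most $V$, and $0<\eta\le1/2$. Then some set of at most $C(V/\eta)\ln(1/\eta)$ points meets every member of the family that has measure at least $\eta$.

Fix $y\in\mathbb R^M$, and let $\zeta$ be uniform on $\{\pm1\}^M$. The variable $\langle\zeta^{(l)},y^{(l)}\rangle$ is symmetric, with second moment $\|y^{(l)}\|_2^2$ and fourth moment at most $3\|y^{(l)}\|_2^4$. By the Paley–Zygmund inequality, it is at least $\frac12\|y^{(l)}\|_2$ with probability at least $3/32>1/11$. The parts are independent, so the halfspace
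$$\Big\{\zeta:\ \langle\zeta,y\rangle\ge\tfrac12\sum_{l=1}^p\|y^{(l)}\|_2\Big\}$$
has probability at least $11^{-p}$.

Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. Hence one set of at most $CMp\,11^p$ sign vectors meets all of these halfspaces. Let $\mathcal S$ consist of these vectors and their negatives.

If $\max_l\|v^{(l)}\|_2\le1/2$, then for every $y$,
$$\langle v,y\rangle\le\tfrac12\sum_l\|y^{(l)}\|_2\le\max_{\zeta\in\mathcal S}\langle\zeta,y\rangle.$$
By the separating hyperplane theorem, $v\in\operatorname{conv}\mathcal S$. ∎

### C Proof of Lemma 3

Since $\beta\ge1$, Jensen's inequality gives $Z^\beta\le\tilde Z$. Hence $W_0\le\tilde Z\le2$.

For $i\in[k]$, write $W_i=\prod_{l=2}^m(1+u_i(x_l))$, where $u_i$ vanishes outside group $b$ and
$$u_i(b,j)=\frac\tau{\tilde Z}\Big(\mathbf 1[j=i]-\frac1k\Big).$$
We have $\mathbb E_\mu u_i=0$ and $\mathbb E_\mu u_i^2\le\tau^2t/d$. For $i\ne i'$, we also have $-1\le\mathbb E_\mu u_iu_{i'}\le0$. Thus $W_1,\dots,W_k$ have mean one and nonpositive pairwise covariances. By (2), $\lambda\le3\ln k$ and $c_1\le1/24$,
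$$\mathbb EW_i^2\le\exp(\tau^2mt/d)\le e^{4c_1^2\lambda}\le k^{1/48}\le1+\frac k{48}.$$

Split $[k]$ into sets $I_1$ and $I_2$, each of size at least $k/3$. The average of $W_i$ over either set has mean one and variance at most $1/16$. By Chebyshev's inequality, both averages lie in $[\frac12,\frac32]$ with probability at least $\frac12$. On that event, for $l=1,2$,
$$\sum_{i\in I_l}w_i\ge\frac{k/6}{2+3k/2}\ge\frac1{15}.$$
It follows on the same event that
$$\sum_{j=1}^kw_j(1-w_j)\ge2\Big(\sum_{i\in I_1}w_i\Big)\Big(\sum_{i\in I_2}w_i\Big)\ge\frac2{225}.$$
The left side is always nonnegative, so its expectation is at least $1/225$. ∎
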